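# Dynamic Sample Sizes and the Constant π²/8 in Strongly Convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the leading constant in the cost of batch gradient methods. We assume that the Hessian of the objective has its eigenvalues in a known interval $[\lambda,L]$, and that sampled gradients are unbiased with variance at most $\omega$. The first part of the paper presents a dynamic sample method that reaches a prescribed expected error $\epsilon$ with $\gamma(\kappa)\,\omega/(\lambda\epsilon)+O(\sqrt\kappa\log(1/\epsilon))$ gradient evaluations. Here $\kappa=L/\lambda$, and $\gamma$ is an explicit function that increases from $1/2$ to $\pi^2/8\approx1.234$. The corresponding coefficient is at least $8\kappa$ in the theorem of Byrd, Chin, Nocedal and Wu, and the smallest earlier coefficient independent of $\kappa$ that we know of is $2$. The second part shows that $\pi^2/8$ is the best coefficient valid for all condition numbers and dimensions, among methods that have a fixed sample budget and evaluate each sampled loss at one point.

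## 1 Introduction

The cost of a batch method for a strongly convex problem has two sources. Some work is needed to forget the starting point, and it grows only logarithmically with the accuracy. The rest is needed to average out the sampling error, and it grows like $1/\epsilon$. When high accuracy is required, the coefficient of $1/\epsilon$ therefore determines how much data the method consumes.

Byrd, Chin, Nocedal and Wu [5, Theorem 4.2 and Corollary 4.3] analyzed steepest descent with geometrically increasing samples. Their bound on the number of gradient evaluations is $4\kappa\max\{J(w_0)-J(w_*),\,2\omega/\lambda\}/\epsilon$, which is at least $8\kappa Q$, where

$$Q=\frac{\omega}{\lambda\epsilon}.$$

It is now known that the factor $\kappa$ can be removed and that $O(\sqrt\kappa\log(1/\epsilon))$ iterations suffice [2, 9]. The order of the cost is thus settled, but to our knowledge its leading constant is not. The best coefficient of $Q$ independent of $\kappa$ that we know of is the value $2$ obtained by weighted averaging [15]. The classical statistical lower bound is $1/2$.

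In the first part of this paper we describe a method with the coefficient

$$\gamma(\kappa)=\frac12\left(\frac{\Theta}{\sin\Theta}\right)^2<\frac{\pi^2}{8},\qquad\text{where }\ \Theta=\arccos\frac1\kappa. \tag{1.1}$$

The assumptions on the objective and the noise are those of [5]. The method needs $\lambda$ and $L$, and the length of the run must be chosen in advance. It stores a few vectors, and it can attain the coefficient $\gamma(\kappa)+o(1)$ in $O(\sqrt\kappa\log(1/\epsilon))$ iterations.

In the second part we prove that, in high dimension, no method with a fixed budget that uses each sample at one point can guarantee a coefficient below $\pi^2/8-O(\kappa^{-1/7})$. This holds even if the sampled losses are convex and the method receives their values and Hessians. Together, the two parts show that the worst-case cost in this model is asymptotic to $(\pi^2/8)\,Q$ when both $\kappa$ and $Q/(\sqrt\kappa\log\kappa)$ tend to infinity.

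## 2 Preliminaries

We wish to minimize $J(w)=\mathbb E[\ell(w;\xi)]$ over $w\in\mathbb R^m$, where $\xi$ is a random data point. Norms are Euclidean and logarithms are natural. We assume that $J$ is twice continuously differentiable and that, for constants $0<\lambda<L$,

$$\lambda I\preceq\nabla^2J(w)\preceq LI\qquad\text{for all }w. \tag{2.1}$$

We also assume that, for some $\omega>0$,

$$\mathbb E[\nabla\ell(w;\xi)]=\nabla J(w),\qquad \mathbb E\|\nabla\ell(w;\xi)-\nabla J(w)\|^2\le\omega. \tag{2.2}$$

The upper bounds use (2.2) only where gradients are evaluated. The problems in the lower bound satisfy it everywhere.

The minimizer is denoted by $w_*$, and $\Delta$ is an upper bound on $J(w_0)-J(w_*)$. A batch gradient of size $n$ is the average of $\nabla\ell(w;\xi)$ over $n$ new independent data points. It costs $n$ gradient evaluations and has variance at most $\omega/n$. From now on, the constants in $O(\cdot)$ are absolute.

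## 3 The Dynamic Sample Method

An accelerated method takes long steps with an auxiliary sequence $v_k$ and keeps a weighted average $w_k$ of that sequence. We normalize the weights so that those assigned up to iteration $k$ add up to $1-c_k$, where $c_k\in(0,1)$ decreases with $k$. If all of the remaining weight were given to the current point $v_k$, the average would become

$$u_k=(1-c_k)w_k+c_kv_k. \tag{3.1}$$

We regard $u_k$ as a forecast of the final answer.

By (2.1), $J$ is the sum of a convex function and the known quadratic $\frac\lambda2\|w\|^2$. We linearize the convex part at a trial point $y_k$, as usual, but we linearize the quadratic at the forecast. If $g_k$ is a batch gradient at $y_k$, the resulting direction is $g_k+\lambda(u_k-y_k)$.

The weights and the sample sizes are both derived from a *schedule* $0<t_0<t_1<\dots<t_K$, in which $t_k$ is a nominal count of the samples used before iteration $k$. We set

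$$\theta_k=\Theta\,\frac{t_k}{t_K},\qquad c_k=\cos\theta_k,\qquad n_k=\lceil t_{k+1}-t_k\rceil, \tag{3.2}$$

so that $c_K=1/\kappa$, and we define

$$\tau_k=\frac{c_k-c_{k+1}}{1-c_{k+1}},\qquad \alpha_k=\frac{c_k-c_{k+1}}{1-c_kc_{k+1}}. \tag{3.3}$$

> **Algorithm 3.1: Dynamic Sample Method with Forecasting**
>
> **Initialize:** Choose $w_0$ and a schedule $t_0,\dots,t_K$. Set $v_0=w_0$.
>
> **For** $k=0,\dots,K-1$:
>
> 1. Set $y_k=w_k+\tau_k(v_k-w_k)$, and compute $u_k$ by (3.1).
> 2. Compute a batch gradient $g_k$ of size $n_k$ at $y_k$.
> 3. Set $v_{k+1}=v_k-\alpha_k\,(g_k/\lambda+u_k-y_k)$.
> 4. Set $w_{k+1}=w_k+\tau_k(v_{k+1}-w_k)$.
>
> **Return** $u_K$.

We will let the sample size grow geometrically until it reaches a cap. Let $q=\lceil2\sqrt\kappa\rceil$, choose integers $b\ge1$, $M\ge q$ and $K_0\ge0$, and put $K=K_0+M-q$ and

$$t_k=\begin{cases}bq\,(1+1/q)^{k-K_0},&0\le k\le K_0,\\ b\,(q+k-K_0),&K_0\le k\le K.\end{cases} \tag{3.4}$$

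Then $n_k=\lceil b(1+1/q)^{k-K_0}\rceil$ for $k<K_0$, and $n_k=b$ afterwards. Since $t_K=bM$, the run uses at most $bM+K_0$ gradient evaluations.

## 4 Complexity of the Dynamic Sample Method

We first bound the effect of one iteration on a potential function, and then sum over the schedule (3.4).

### 4.1 Analysis of One Iteration

The algorithm commutes with translations, so in the proofs we assume that $w_*=0$ and $J(w_*)=0$. Define

$$h(w)=J(w)/\lambda-\tfrac12\|w\|^2.$$

By (2.1), $h$ is convex and $\nabla^2h\preceq(\kappa-1)I$. Since $h(0)=0$ and $\nabla h(0)=0$,

$$0\le h(w)\le\tfrac{\kappa-1}{2}\|w\|^2. \tag{4.1}$$

Our potential function is

$$\Phi_k=(1-c_k)\,h(w_k)+\tfrac12(1-c_k)^2\|w_k\|^2+\tfrac12(1-c_k^2)\|v_k\|^2. \tag{4.2}$$

Because $v_0=w_0$ and $2(1-c_0)\le\theta_0^2$, its initial value satisfies

$$\Phi_0=(1-c_0)\left(h(w_0)+\|w_0\|^2\right)\le\theta_0^2\,\Delta/\lambda. \tag{4.3}$$

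Its final value controls the error at the output. To see this, write $c=c_K=1/\kappa$ and $x=(1+c)v_K-cw_K$. Then $(1+c)u_K=w_K+cx$, so convexity and (4.1) give

$$(1+c)h(u_K)\le h(w_K)+c\,h(x)\le h(w_K)+\tfrac{1-c}{2}\|x\|^2.$$

Expanding the squares shows that

$$(1+c)\|u_K\|^2+(1-c)\|x\|^2=(1-c)\|w_K\|^2+(1+c)\|v_K\|^2.$$

Adding half of this identity to the preceding inequality and multiplying by $1-c$, we obtain

$$\sin^2\Theta\;J(u_K)/\lambda\le\Phi_K. \tag{4.4}$$

It remains to bound the growth of $\Phi_k$. Let

$$d_k=\theta_{k+1}-\theta_k,\qquad r_k=\frac{d_k}{\theta_k}=\frac{t_{k+1}-t_k}{t_k},\qquad \delta_k=\alpha_k\big(c_k+(\kappa-1)\tau_k\big).$$

**Lemma 4.1** *Suppose that (2.1) and (2.2) hold and that $r_k\le1/(2\sqrt\kappa)$. Then $\delta_k\le\min\{1,\ r_k+\pi\kappa r_k^2\}$, and*

$$\mathbb E[\Phi_{k+1}]\le\mathbb E[\Phi_k]+(1+\delta_k)\,\frac{\omega\,d_k^2}{2\lambda^2n_k}. \tag{4.5}$$

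**Proof.** We drop the index $k$ and use the subscript $+$ for $k+1$. Put

$$A=1-c,\qquad a=c-c_+,\qquad D=1-cc_+.$$

Then $A_+=A+a$, $\tau=a/A_+$, $\alpha=a/D$ and $1-c^2=D-ac$.

We begin with the coefficients. With $\bar\theta=(\theta+\theta_+)/2$ we have

$$a=2\sin\bar\theta\,\sin(d/2),\qquad D=\sin^2\bar\theta+\sin^2(d/2).$$

Therefore

$$a\alpha\le d^2\qquad\text{and}\qquad\alpha\le d/\sin\theta. \tag{4.6}$$

Since $0<\theta<\pi/2$, the second inequality gives $\alpha c\le r$ and $\alpha\le\pi r/2$. Also, $A=2\sin^2(\theta/2)$ and $(\sin t)/t$ is decreasing on $(0,\pi)$, so $A/A_+\ge(1+r)^{-2}\ge1-2r$. This means that $\tau\le2r$. Hence

$$\delta\le r+\pi(\kappa-1)r^2=(r-\pi r^2)+\pi\kappa r^2\le\frac1{4\pi}+\frac\pi4<1,$$

which proves the first claim.

Next we consider the first term of (4.2). Steps 1 and 4 give $A_+w_+=Aw+av_+$ and $w_+-y=\tau(v_+-v)$. By Taylor's theorem and then convexity,

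$$\begin{aligned}A_+h(w_+)&\le A\big[h(y)+\langle\nabla h(y),w-y\rangle\big]+a\big[h(y)+\langle\nabla h(y),v_+-y\rangle\big]+\tfrac{\kappa-1}{2}a\tau\|v_+-v\|^2\\&\le A\,h(w)+a\langle\nabla h(y),v_+\rangle+\tfrac{\kappa-1}{2}a\tau\|v_+-v\|^2,\end{aligned} \tag{4.7}$$

where we used $h(y)-\langle\nabla h(y),y\rangle\le h(0)=0$.

Since $a^2+1-c_+^2=1-c^2+2ac$, the change in the two quadratic terms of (4.2) is

$$\begin{aligned}&\tfrac12\|Aw+av_+\|^2-\tfrac12\|Aw\|^2+\tfrac{1-c_+^2}{2}\|v_+\|^2-\tfrac{1-c^2}{2}\|v\|^2\\&\qquad=a\langle Aw+cv_+,v_+\rangle+\tfrac{1-c^2}{2}\big(\|v_+\|^2-\|v\|^2\big)\\&\qquad=\langle au+D(v_+-v),v_+\rangle-\tfrac{1-c^2}{2}\|v_+-v\|^2.\end{aligned} \tag{4.8}$$

Let $\zeta=(g-\nabla J(y))/\lambda$. Step 3 can be written as $D(v_+-v)=-a(\nabla h(y)+u+\zeta)$. Adding (4.7) and (4.8), and noting that $1-c^2-(\kappa-1)a\tau=D(1-\delta)$, we get

$$\Phi_+-\Phi\le-a\langle\zeta,v_+\rangle-\tfrac12D(1-\delta)\|v_+-v\|^2. \tag{4.9}$$

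All iterates have finite second moments, by induction from (2.1) and (2.2). Let $\mathbb E_k$ denote expectation conditional on the earlier batches, and let $V=\mathbb E_k\|\zeta\|^2\le\omega/(\lambda^2n_k)$. We have $\mathbb E_k\zeta=0$ and $v_+=\mathbb E_kv_+-\alpha\zeta$. It follows that

$$\mathbb E_k\langle\zeta,v_+\rangle=-\alpha V,\qquad\mathbb E_k\|v_+-v\|^2\ge\alpha^2V.$$

As $\delta\le1$ and $D\alpha=a$, inequality (4.9) yields $\mathbb E_k\Phi_+-\Phi\le\frac12(1+\delta)\,a\alpha V$. Together with (4.6), this proves (4.5). $\square$

### 4.2 The Total Cost

We can now state the main convergence result. We write $\gamma$ for the number $\gamma(\kappa)$ in (1.1).

**Theorem 4.2** *Suppose that (2.1) and (2.2) hold. With the schedule (3.4), Algorithm 3.1 uses at most $bM+K_0$ gradient evaluations, and*

$$\mathbb E[J(u_K)-J(w_*)]\le\gamma\,\frac{\omega}{\lambda\,bM}\left(1+\frac{3q+\log M}{M}\right)+2\gamma\,\frac{q^2}{M^2}\left(1+\frac1q\right)^{-2K_0}\Delta. \tag{4.10}$$

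**Proof.** We have $r_k\le1/q$ for all $k$, so Lemma 4.1 applies at every iteration. We sum (4.5) and use (3.2), (4.3) and (4.4) to obtain

$$\mathbb E[J(u_K)-J(w_*)]\le2\gamma\,\frac{t_0^2}{t_K^2}\,\Delta+\frac{\gamma\,\omega}{\lambda t_K^2}\sum_{k=0}^{K-1}(1+\delta_k)(t_{k+1}-t_k).$$

For $k<K_0$ we use $\delta_k\le1$, and these increments add up to at most $bq$. In the remaining iterations the increment is $b$ and $r_k=1/j$, where $j=q,\dots,M-1$. Since $\kappa\le q^2/4$,

$$\sum_{k=0}^{K-1}\delta_k(t_{k+1}-t_k)\le bq+b\sum_{j=q}^{M-1}\Big(\frac1j+\frac{\pi\kappa}{j^2}\Big)\le b\Big(q+\log M+\frac{\pi q^2}{4(q-1)}\Big)\le b\,(3q+\log M).$$

Substituting $t_K=bM$ and $t_0=bq(1+1/q)^{-K_0}$ gives (4.10). $\square$

The cap $b$ lets us exchange iterations for a lower-order number of samples.

**Corollary 4.3** *Suppose that (2.1) and (2.2) hold. Let $0<\epsilon\le\Delta$, $Q=\omega/(\lambda\epsilon)$ and $\Lambda=1+\log(\Delta/\epsilon)$. The schedule can be chosen, from $\lambda,L,\omega,\Delta$ and $\epsilon$, so that $\mathbb E[J(u_K)-J(w_*)]\le\epsilon$ at either of the following costs.*

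*(a) The number of gradient evaluations is at most*

$$\gamma(\kappa)\,Q+O\big(\sqrt\kappa\,\Lambda+\log(1+Q)\big). \tag{4.11}$$

*(b) The number of iterations is $O(\sqrt\kappa\,\Lambda)$, and the number of gradient evaluations is at most*

$$\left(\gamma(\kappa)+O\Big(\frac{1+\log\Lambda}{\Lambda}\Big)\right)Q+O(\sqrt\kappa\,\Lambda). \tag{4.12}$$

**Proof.** For a given integer $b\ge1$, set

$$K_0=\lceil q\log(\Delta/\epsilon)\rceil,\qquad Y=\gamma Q/b+6q,\qquad M=\lceil Y+\log(2Y)\rceil.$$

Since $Y\ge18$, we have $M\le2Y$, and therefore $M\ge Y+\log M$.

Because $\gamma Q/b\le M$, the first term of (4.10) is at most $\epsilon\,(\gamma Q/b+3q+\log M)/M$. Because $(1+1/q)^{2q}\ge e$, $2\gamma\le3$ and $q\le M$, the second term is at most $3q\epsilon/M$. Their sum is at most $\epsilon(Y+\log M)/M\le\epsilon$.

The number of iterations is at most $K_0+2Y$, and $K_0\le q\Lambda$. The number of gradient evaluations is at most

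$$\gamma Q+b\big(6q+1+\log(2Y)\big)+q\Lambda.$$

Taking $b=1$ proves (a). Taking $b=\lceil Q/(q\Lambda)\rceil$ gives $Y\le8q\Lambda$, which proves (b). $\square$

Apart from the batch gradient, an iteration takes $O(m)$ operations. If a gradient evaluation also costs $O(m)$, as in [5], the total work is $O(m)$ times (4.11) or (4.12).

Table 4.1 compares the leading coefficients. The inequality $\Theta^2\cos\Theta<\sin^2\Theta$ shows that $\gamma(\kappa)<\kappa/2$, so the last entry is the smallest for every $\kappa>1$. For example, $\gamma(2)\approx0.73$ and $\gamma(10)\approx1.09$.

| Method | Coefficient of $\omega/(\lambda\epsilon)$ in the bound |
|---|---|
| Dynamic sample steepest descent [5] | at least $8\kappa$ |
| Stochastic gradient with steplength $1/(\lambda k)$ [17] | $\kappa/2$ |
| Stochastic gradient with weighted averaging [15] | $2$ |
| Algorithm 3.1 | $\gamma(\kappa)<\min\{\kappa/2,\ \pi^2/8\}$ |

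Table 4.1: Leading coefficients, ignoring the starting point. The results in [15, 17] assume a bound on the second moment of the sampled gradient. We have replaced it by the variance, which favors those results.

## 5 A Lower Bound for Sampling Methods

We now show that the number $\pi^2/8$ belongs to the problem class and not only to our algorithm.

A *method with budget $N$* chooses $N$ points in sequence and then returns a point $\hat w$. Each choice is a measurable function of the information received so far and of the method's own random numbers. At each chosen point a new independent $\xi$ is drawn, and the method receives the value and all derivatives of $\ell(\cdot;\xi)$ that exist at that point. A batch corresponds to choosing the same point repeatedly. This model contains Algorithm 3.1 and the method of [5, Theorem 4.2].

### 5.1 Construction of the Objective

Fix an integer $s\ge16$ and set

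$$\eta=1/s,\qquad n=s^3,\qquad\rho=\eta^7,\qquad d=(\pi/2-\eta)/n.$$

For $i=1,\dots,n$ define

$$\varphi_i=\eta+(i-1)d,\qquad z_i=d\csc\varphi_i,\qquad\mu_i=d\cot\varphi_i.$$

Given orthonormal vectors $e_1,\dots,e_n\in\mathbb R^m$, let

$$p_i=e_i+\sum_{j<i}\mu_je_j,\qquad z=\sum_{i=1}^nz_ie_i.$$

The functions $\csc^2$ and $\cot\cdot\csc$ decrease on $(0,\pi/2]$. Comparing sums with integrals, we find that

$$\|z\|^2\le z_1^2+d\int_\eta^{\pi/2}\csc^2t\,dt=z_1^2+d\cot\eta\le z_1^2+z_1, \tag{5.1}$$

$$\langle p_i,z\rangle\ge d\csc\varphi_i+d\int_\eta^{\varphi_i}\cot t\,\csc t\,dt=z_1. \tag{5.2}$$

From $d\le\pi\eta^3/2$ and $\sin\eta\ge2\eta/\pi$ we get $z_1\le\frac52\eta^2$, and hence $\|z\|^2\le3\eta^2$. Moreover,

$$\sum_{i=1}^n\mu_i^2=\|z\|^2-nd^2, \tag{5.3}$$

which implies that $\|p_i\|\le1+\eta$.

For $j=1,\dots,n$, define

$$H_j(x)=\max\Big\{(1+2\eta)\|x\|-2,\ \ \max_{i\le j}\big(-\langle p_i,x\rangle-i\rho\big)\Big\}. \tag{5.4}$$

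This function is convex, has Lipschitz constant $1+2\eta\le3/2$, and is determined by $e_1,\dots,e_j$.

We smooth it as follows. Let $\nu=\rho/15$, form the Moreau envelope

$$x\mapsto\min_y\Big\{H_j(y)+\frac1{2\nu}\|x-y\|^2\Big\},$$

and convolve the envelope with a fixed $C^\infty$ probability density supported in the ball of radius $\nu$ about the origin. Call the result $\widetilde H_j$.

Both operations preserve convexity and the Lipschitz constant. The envelope has a $(1/\nu)$-Lipschitz gradient and lies within $9\nu/8$ of $H_j$. Thus $\widetilde H_j$ is a $C^\infty$ function with

$$\|\nabla\widetilde H_j\|\le1+2\eta,\qquad0\preceq\nabla^2\widetilde H_j\preceq15s^7I,\qquad|\widetilde H_j-H_j|\le3\nu=\rho/5. \tag{5.5}$$

The minimum in the envelope is attained within distance $3\nu/2$ of $x$. Consequently, $\widetilde H_j(x)$ depends only on the values of $H_j$ within distance $5\nu/2$ of $x$.

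Put

$$F(x)=H_n(x)+\tfrac12\|x\|^2,\qquad\widetilde F(x)=\widetilde H_n(x)+\tfrac12\|x\|^2.$$

Let $\Pi_j$ be the orthogonal projection onto the span of $e_j,\dots,e_n$. We say that $x$ is *$j$-blind* if $\|\Pi_jx\|\le(\eta\rho/15)\|x\|$.

**Lemma 5.1** *(a) If $x$ is $j$-blind, then $\widetilde H_n=\widetilde H_j$ in a neighborhood of $x$.*

*(b) If $x$ is $n$-blind, then $\widetilde F(x)-\min\widetilde F\ge(\pi^2/8-10\eta)/n$.*

**Proof.** (a) It suffices to show that $H_n(x')=H_j(x')$ whenever $\|x'-x\|\le3\nu=\rho/5$.

If $\|x\|\ge3/\eta$, then $\|x'\|\ge2/\eta$. The first term in (5.4) is then at least $(1+\eta)\|x'\|$, so it dominates all $n$ affine terms.

If $\|x\|<3/\eta$, then $\|\Pi_jx'\|\le2\rho/5$. For $i>j$, the vector $p_i-p_j$ lies in the range of $\Pi_j$ and has norm at most $5/2$. Hence $|\langle p_i-p_j,x'\rangle|\le\rho$, and the $i$th affine term does not exceed the $j$th.

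(b) At $z$, the first term in (5.4) is below $-1\le-z_1$. By (5.2),

$$F(z)\le-z_1+\tfrac12\|z\|^2.$$

If $\|x\|\ge3/\eta$, then $F(x)\ge\frac12\|x\|^2>1000$ while $F(z)\le1$, and the claim follows from (5.5).

Otherwise $|\langle e_n,x\rangle|\le\rho/5$. We keep only the $n$th affine term, complete the square, and use (5.3):

$$F(x)\ge-\frac\rho5-n\rho-\sum_{j<n}\mu_j\langle e_j,x\rangle+\frac12\|x\|^2\ge-\frac\rho5-n\rho-\frac12\|z\|^2+\frac{nd^2}2.$$

By (5.1) and (5.5), it follows that

$$\widetilde F(x)-\widetilde F(z)\ge\frac{nd^2}{2}-z_1^2-n\rho-\frac{3\rho}5.$$

Since $\eta^4=\eta/n$, we have

$$\frac{nd^2}2\ge\frac{\pi^2/8-\pi\eta/2}{n},\qquad z_1^2\le\frac{25\eta}{4n},\qquad\rho\le n\rho=\frac\eta n.$$

The claim follows because $\pi/2+25/4+1+3/5<10$. $\square$

### 5.2 Stochastic Analysis

We place the function $\widetilde H_n$ in a rare data point, so that a method sees it fewer than $n$ times with high probability.

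**Theorem 5.2** *Let $0<\lambda<L$ and $\omega>0$. Let $s\ge16$ be an integer, and suppose that $\kappa\ge16s^7$, $N\ge s^3$ and $m\ge225s^{23}$. For every method with budget $N$ there is a problem on $\mathbb R^m$ that satisfies (2.1) and (2.2), has convex $C^\infty$ losses $\ell(\cdot;\xi)$, has $J(0)-J(w_*)\le\omega/(2\lambda)$, and on which*

$$\mathbb E[J(\hat w)-J(w_*)]\ge\left(\frac{\pi^2}{8}-\frac{19}{s}\right)\frac{\omega}{\lambda N}. \tag{5.6}$$

**Proof.** Set

$$\beta=\frac{(1-\eta)n}{N}\in(0,1),\qquad\sigma^2=\frac{\beta\omega}{(1+2\eta)^2}.$$

Let $\xi$ equal $1$ with probability $\beta$ and $0$ otherwise, and define

$$\ell(w;\xi)=\frac\lambda2\|w\|^2+\frac\xi\beta\,\frac{\sigma^2}\lambda\,\widetilde H_n\Big(\frac{\lambda w}\sigma\Big),\qquad\text{so that}\qquad J(w)=\frac{\sigma^2}\lambda\,\widetilde F\Big(\frac{\lambda w}\sigma\Big).$$

By (5.5), the eigenvalues of $\nabla^2J$ lie between $\lambda$ and $(1+15s^7)\lambda\le L$. The variance of the sampled gradient is at most $\sigma^2(1+2\eta)^2/\beta=\omega$. In addition,

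$$J(0)-J(w_*)\le\frac{\|\nabla J(0)\|^2}{2\lambda}\le\frac{\beta\omega}{2\lambda}.$$

In the rest of the proof, points are expressed in the variable $x=\lambda w/\sigma$.

Draw the orthonormal frame $e_1,\dots,e_n$ uniformly at random, independently of the samples and of the method's random numbers. Call an evaluation *informative* if its sample is $\xi=1$. The other evaluations return data that do not depend on the frame. The number $B$ of informative evaluations is binomial, with mean $(1-\eta)n$ and variance at most $n$. By Chebyshev's inequality,

$$\Pr(B\ge n)\le\frac1{\eta^2n}=\eta.$$

Fix the method's random numbers and a sequence of samples with $B\le n-1$. Consider an auxiliary run in which the $j$th informative evaluation is answered with $\widetilde H_j$ in place of $\widetilde H_n$. In that run, the point $x_j$ of the $j$th informative evaluation depends only on $e_1,\dots,e_{j-1}$. The output $\hat x$ depends only on $e_1,\dots,e_{n-1}$.

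Given $e_1,\dots,e_{j-1}$, each later vector of the frame is uniform on the unit sphere of their orthogonal complement. For any $x$ determined by $e_1,\dots,e_{j-1}$, we therefore have

$$\mathbb E\big[\|\Pi_jx\|^2\,\big|\,e_1,\dots,e_{j-1}\big]\le\frac{n-j+1}{m-j+1}\|x\|^2\le\frac nm\|x\|^2.$$

We apply Markov's inequality to the at most $n$ points $x_1,\dots,x_B,\hat x$. Each $x_j$ is $j$-blind and $\hat x$ is $n$-blind, except with probability at most

$$\frac{225\,n^2}{m\,\eta^2\rho^2}=\frac{225\,s^{22}}m\le\eta.$$

When all of these points are blind, Lemma 5.1(a) and induction on the evaluations show that the true run coincides with the auxiliary run.

The true output is thus $n$-blind with probability at least $1-2\eta$. By Lemma 5.1(b), the expected error, averaged over the frame, is at least

$$(1-2\eta)\,\frac{\sigma^2}{\lambda n}\Big(\frac{\pi^2}8-10\eta\Big)=\frac{(1-2\eta)(1-\eta)}{(1+2\eta)^2}\Big(\frac{\pi^2}8-10\eta\Big)\frac\omega{\lambda N}.$$

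The first fraction on the right is at least $1-7\eta$, and $7\pi^2/8<9$. Hence the average is at least the right side of (5.6), and some fixed frame satisfies (5.6). $\square$

To combine the two bounds, let $N_*$ be the smallest budget with which, in every dimension, some method guarantees expected error at most $\epsilon$ on all problems satisfying (2.1), (2.2) and $J(0)-J(w_*)\le\omega/\lambda$.

**Corollary 5.3** *For each fixed $\kappa>1$,*

$$\max\Big\{\frac12,\ \frac{\pi^2}8-31\,\kappa^{-1/7}\Big\}\le\liminf_{Q\to\infty}\frac{N_*}Q\le\limsup_{Q\to\infty}\frac{N_*}Q\le\gamma(\kappa). \tag{5.7}$$

*Moreover, if $\kappa\to\infty$ and $Q/(\sqrt\kappa\log\kappa)\to\infty$, then*

$$N_*=\Big(\frac{\pi^2}8+o(1)\Big)\frac\omega{\lambda\epsilon}. \tag{5.8}$$

**Proof.** For $Q\ge1$, Corollary 4.3(a) with $w_0=0$ and $\Delta=\omega/\lambda$ gives

$$N_*\le\gamma(\kappa)Q+O\big(\sqrt\kappa\,(1+\log Q)\big).$$

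The last term is $o(Q)$ in both limits, which proves the upper bounds.

Let $s\ge16$ satisfy $16s^7\le\kappa$. A method may ignore part of its budget, so Theorem 5.2 implies that

$$\max\{N_*,s^3\}\ge(\pi^2/8-19/s)\,Q.$$

Passing to the limit with $s$ fixed, and then letting $s\to\infty$, proves (5.8).

For (5.7), take $s=\lfloor(\kappa/16)^{1/7}\rfloor$. If $s\ge16$, then $19/s\le31\kappa^{-1/7}$. If $s<16$, then $\pi^2/8-31\kappa^{-1/7}$ is negative.

The bound $1/2$ is classical. Take $m=1$ and $\ell(w;\xi)=\frac\lambda2(w-\xi)^2$, where $\xi$ is normal with variance $\omega/\lambda^2$ and unknown mean $w_*$, with $|w_*|\le\sqrt\omega/\lambda$. By the van Trees inequality [10], every estimator of $w_*$ from $N$ samples has worst-case mean squared error at least $\omega/(\lambda^2(N+\pi^2))$ on this interval. Hence $N_*\ge Q/2-\pi^2$. $\square$

The two sides of (5.7) agree in the limit $\kappa\to1$ and in the limit $\kappa\to\infty$.

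## 6 Related Work

Increasing sample sizes were analyzed by Byrd et al. [5] and by Friedlander and Schmidt [8]. Rules that choose the size from the observed data have been studied by Bollapragada et al. [4] and, recently, by Jastrzębski [12] and by Ji and Lan [13]. Those papers address adaptivity and the order of the cost. Our schedule is fixed in advance, and our concern is the leading constant.

The optimal order was obtained by Ghadimi and Lan [9], and by Aybat et al. [2] without knowledge of the noise level. Steps 1 and 4 of Algorithm 3.1 and inequality (4.7) are standard in accelerated stochastic approximation [9, 16]. Our additions are the forecast in step 3, the cosine weights and the potential (4.2). The coefficient $2$ in Table 4.1 is due to Lacoste-Julien, Schmidt and Bach [15].

For a fixed and sufficiently regular problem, the averaging method of Polyak and Juditsky [19] has an asymptotic coefficient of at most $1/2$. Bach and Moulines [3] give a finite-sample analysis of averaging that involves a Lipschitz constant for the Hessian. See Jiang and Pananjady [14] for recent instance-dependent bounds. These results are consistent with Theorem 5.2, in which the objective depends on $N$. The theorem shows that, for large $\kappa$, the coefficient $1/2$ cannot be guaranteed in our model from (2.1) and (2.2) alone.

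The lower bound uses several known devices. Maxima of affine functions that are revealed one at a time go back to Nemirovski and Yudin [18]. Local smoothing follows Guzmán and Nemirovski [11], and the random frame follows Woodworth and Srebro [20]. Arjevani et al. [1] used rare informative samples to slow progress along such a chain. We were led to the trigonometric coefficients by the interpolation and duality approach of Drori and Taylor [6, 7], although the proofs do not rely on their results.

## 7 Final Remarks

We have presented a dynamic sample method whose cost has leading term $\gamma(\kappa)\,\omega/(\lambda\epsilon)$, with $\gamma(\kappa)<\pi^2/8$. We have also shown that no constant smaller than $\pi^2/8$ is valid for all condition numbers and dimensions in the model of section 5. Relative to [5], the leading term improves by a factor proportional to $\kappa$. Relative to methods of optimal order, the improvement is a constant factor, and in that model it cannot be enlarged as $\kappa\to\infty$.

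Some questions remain. We have not determined the best coefficient for a fixed $\kappa$ between the two extremes, and our lower bound exceeds $1/2$ only for very large $\kappa$ and $m$. The lower bound does not cover methods that evaluate one sampled loss at several points, or whose budget is bounded only in expectation. Nor does it cover the subclass of losses built from linear predictors, for which a smaller constant may be possible. Finally, Algorithm 3.1 needs the length of the run in advance, and we do not know the best constant for a method that must be ready to stop at any time.
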